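# Stochastic Optimization for Convex Problems with Monotone Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is monotone if its expected risk never rises when it receives more data, whatever the distribution. Classifiers can be made monotone at a small cost, but it has been open whether monotonicity must slow learning down in other problems. We answer this question for stochastic convex optimization. Our method is a stochastic trust-region scheme whose sub-sampled acceptance test is randomized so that the expected risk cannot increase. With a matching lower bound, it determines the sample complexity of monotone learning over every norm ball, in terms of the number of vertices needed to approximate the ball by a polytope. On the $d$-dimensional Euclidean ball the answer is $\Theta(d/\epsilon^2)$, whereas $O(1/\epsilon^2)$ samples suffice without monotonicity. For the hinge and absolute losses, if monotonicity is required only from $N\le d$ samples on, the complexity at small $\epsilon$ is $d/(N\epsilon^2)$ up to logarithms. In Hilbert space, such a learner has worst-case excess risk $\Omega(1/\sqrt N)$ at every sample size.

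## I. Introduction

This paper concerns the stochastic convex optimization problem

$$\min_{w\in W}\ F(w)=\mathbb E_{z\sim D}\,f(w;z),\tag{1}$$

where $W\subset\mathbb R^d$ is the unit ball of a norm, each loss $f(\cdot\,;z)$ is convex and 1-Lipschitz in that norm, and $D$ is known only through independent samples. Support vector machines and robust linear regression have this form. On the Euclidean ball, stochastic gradient descent (SGD) reaches excess risk $\epsilon$ with $O(1/\epsilon^2)$ samples in every dimension. This bounds the learning curve from above but says nothing about its shape. The expected risk of a standard method can rise when a sample is added [2].

Viering, Mey, and Loog [1] posed the open problem of when learning can be monotone and how this relates to learnability. Viering and Loog [3] asked whether monotonicity must be paid for in speed. For classification with unrestricted outputs, Bousquet et al. [4] showed that the price is at most $O(\sqrt{\log n/n})$ in risk. For problem (1), with outputs in $W$, both questions have to our knowledge remained open.

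Trust-region methods obtain descent by testing each step before taking it. Liu et al. [5] showed that the test survives sub-sampling. They evaluate the loss at both ends of the step on one sub-sample, and subtract from the observed decrease an offset proportional to the squared step length. We start from this test. It errs with small probability, which is enough to break monotonicity, so we randomize it to obtain an exact inequality in expectation.

Let $n_N(\epsilon)$ be the number of samples needed for excess risk $\epsilon$ by a learner that is monotone from $N$ samples on. We obtain the following complexities.

- **Every norm ball.** Let $V(\gamma)$ be the least number of points of $W$ whose convex hull contains $(1-\gamma)W$, and let $\Gamma(\epsilon)=\sup_{\epsilon\le\gamma\le1/2}\gamma^2\ln V(\gamma)$. Then
$$c\,\frac{\Gamma(4\epsilon)}{\epsilon^2}\le n_0(\epsilon)\le C\,\frac{\Gamma(\epsilon/3)}{\epsilon^2}.$$
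- **Linear prediction.** For the hinge or absolute loss on the Euclidean ball, $1\le N\le d$, and $\epsilon\le1/(64N)$,
$$n_N(\epsilon)=\tilde\Theta\Big(\frac{d}{N\epsilon^2}\Big).$$

The contributions are as follows.

- We characterize the sample complexity of monotone learning for (1). Monotonicity is free on the $\ell_1$ ball, costs a factor $d$ on the Euclidean ball, and makes the dependence on dimension exponentially worse on the trace-norm ball.
- We show that learnability does not imply monotone learnability, even with an arbitrary fixed burn-in. Norm-constrained support vector machines in Hilbert space are a counterexample.
- We give a sub-sampled acceptance test that never does worse, in expectation, than a prescribed mixture of the two points it compares. All our upper bounds are built from it.

Section II reviews related work and Section III gives the definitions. Section IV presents the method and the lower bound for general norms. Section V treats linear prediction with a burn-in. Section VI works out examples and Section VII concludes. All proofs are in the appendices.

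## II. Related Works

Devroye, Györfi, and Lugosi [6] asked whether a universally consistent classifier can be monotone, and Pestov [7] constructed one. Bousquet et al. [4] then converted every multiclass learner into a monotone one. Their learner works in stages and holds back a decreasing share of random predictions, and we reuse that structure. It also permutes the predicted labels, so it leaves the hypothesis class and does not apply to (1).

Loog et al. [2] showed that empirical risk minimization (ERM) can be non-monotone for the squared, absolute, and hinge losses. Sellke and Yin [10] proved monotonicity for certain well-specified maximum likelihood estimators. Viering et al. [8] and Mhammedi [9] obtained monotonicity with high probability, and [9] also obtains it in expectation up to an additive term. Our lower bounds show that removing such a term can cost a factor of the dimension.

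Without monotonicity, SGD and mirror descent solve (1) with little or no dependence on $d$ [11], [12], [13]. Dimension dependence is known for particular algorithms. For example, ERM can need $\Omega(d)$ samples [14], although $\tilde O(d/\epsilon+1/\epsilon^2)$ suffice [15]. Our lower bounds hold for every monotone learner, with no computational restriction.

Several ingredients come from other areas. The update inside our test is an absolutely expedient rule in the sense of learning automata [16], [17], and its analysis follows second-order regret bounds [18]. The nested tests of Section V are a form of algorithmic chaining [19]. The change of measure in the lower bounds is in the spirit of the constrained risk inequality [20]. Naszódi [21] used $\epsilon$-nets to approximate convex bodies by polytopes.

## III. Preliminary

The norm with unit ball $W$ is $\|\cdot\|$, and its dual is $\|\cdot\|_*$. We write $F^*=\min_WF$ and $t_+=\max\{t,0\}$, and $\mathbb I[\cdot]$ is an indicator. The letters $c,C$ denote positive absolute constants. The notation $\tilde\Theta$ hides factors polynomial in $\ln(2d/\epsilon)$.

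**Assumption 1** (Convex and Lipschitz). Each $f(\cdot\,;z)$ is convex and 1-Lipschitz on $W$, with $|f(0;z)|\le1$. In the general problem, $D$ is any Borel distribution over such functions, and the learner sees the sampled functions.

**Assumption 2** (Linear prediction; Section V only). $W$ is the Euclidean ball, $z=(a,y)$ with $\|a\|\le1$, and $f(w;z)=\ell(\langle a,w\rangle,y)$ with $\ell$ convex and 1-Lipschitz in its first argument.

Two instances of Assumption 2 are the absolute loss $|\langle a,w\rangle-y|$ with $y\in[-1,1]$, and the hinge loss $(\frac12-y\langle a,w\rangle)_+$ with $y=\pm1$. After rescaling, the latter is the usual support vector machine with norm bound 2.

**Definition 1** ($N$-monotonicity). A learner is a sequence of randomized measurable maps, the $n$-th taking $n\ge0$ samples to a point $w_n\in W$. Its learning curve is $R_n(D)=\mathbb EF(w_n)-F^*$. It is $N$-monotone if $R_{n+1}(D)\le R_n(D)$ for all $n\ge N$ and all distributions $D$ of the problem at hand. The quantity $n_N(\epsilon)$ is the least $n$ at which some $N$-monotone learner has $\sup_DR_n(D)\le\epsilon$.

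**Definition 2** (Vertex complexity). For $\gamma\in(0,\frac12]$, let $V(\gamma)$ be the least size of a set $P\subset W$ with $(1-\gamma)W\subset\operatorname{conv}P$. For $\epsilon\in(0,\frac12]$, let
$$\Gamma(\epsilon)=\sup_{\epsilon\le\gamma\le1/2}\gamma^2\ln V(\gamma).$$

Since $V(\gamma)\ge d+1$, we have $\Gamma(\epsilon)\ge\frac14\ln2$. By separation, $(1-\gamma)W\subset\operatorname{conv}P$ holds exactly when $\max_{v\in P}\langle u,v\rangle\ge1-\gamma$ for every $u$ with $\|u\|_*=1$. Also, $R_n\le2$ for every learner.

We use the following published results.

**Lemma 1.**

(a) [11], [12] With $b$ samples, averaged projected SGD on the Euclidean ball has expected excess risk at most $1/\sqrt b$. On a nonempty closed convex subset of the simplex in $\mathbb R^V$, with subgradients bounded by $G$ in $\ell_\infty$, averaged entropic dual averaging has expected excess risk at most $2G\sqrt{\ln V/b}$.

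(b) [22], [23] For a probability measure $Q$ on $W$ and $p\in(0,1]$, some set of at most $C(d/p)\ln(2/p)$ points of $W$ meets every closed halfspace of $Q$-measure at least $p$.

(c) [24] If $\theta$ is uniform on the Euclidean unit sphere of $\mathbb R^d$ and $\|w\|_2\le1$, then $\Pr[\langle\theta,w\rangle\ge t]\le e^{-dt^2/2}$ for $t\ge0$.

(d) [25] If $X_1,\dots,X_m$ are independent $d\times d$ matrices with mean $I$ and $0\preceq X_i\preceq RI$, then $\Pr[\lambda_{\min}(\sum_iX_i)\le m/2]\le de^{-m/(8R)}$.

## IV. Monotone Stochastic Optimization for Convex Problems

### A. Stochastic trust-region method

The basic operation chooses between a trial point $x$ and a fallback point $x'$. The parameter $\omega$ is the probability of returning $x$ before any sample is examined.

> **Algorithm 1.** $\mathtt{Test}(x,x',\omega,v)$
>
> **Require:** $x,x'\in W$, $\omega\in(0,1]$, $v>0$, and fresh samples $z_1,\dots,z_b$.
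>
> 1. Set $\kappa=1+\ln(1/\omega)$, $\eta=\min\{\frac14,\sqrt{\kappa/(bv)}\}$, and $p_0=\omega$.
> 2. For $t=1,\dots,b$, set $Y_t=f(x';z_t)-f(x;z_t)$ and $p_t=p_{t-1}+\eta p_{t-1}(1-p_{t-1})Y_t$.
> 3. Return $x$ with probability $p_b$, and $x'$ otherwise.

Both values in $Y_t$ use the same sample, so $|Y_t|\le\|s\|$ for the step $s=x-x'$. Let $\mu=F(x')-F(x)$ be the true decrease. We show that the probability of rejecting $x$ is at most
$$\exp\Big(-b\eta\Big[\mu-2\eta\|s\|^2-\frac{\kappa}{b\eta}\Big]\Big).$$
The term $2\eta\|s\|^2$ plays the role of the offset in [5], and the last term is the price of starting from $\omega$. The randomization also guarantees that the expected risk is at most $\omega F(x)+(1-\omega)F(x')$.

To use this guarantee, the trial point must already carry some weight in the learner's output. Convexity supplies that weight before the trial point is known. For $i\ge1$, let $\gamma_i=2^{-i}$ and let $P_i$ attain $V(\gamma_i)$. Define the *hedge* $Q$ by choosing $i$ with probability $2^{-i}$, then a uniform point of $P_i$, then a uniform sign. Put
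$$\omega_i=\frac{2^{-i-1}}{V(\gamma_i)},\qquad\tau_i=\sqrt{\frac{1+\ln(1/\omega_i)}{b}}.$$

Any $x\in(1-\gamma_i)W$ is an average of points of $P_i$. By Jensen's inequality, a share $\omega_i$ of the hedge can be moved to $x$ without raising the risk. A larger radius $1-\gamma_i$ gives a smaller share and hence a harder test. The method therefore sets the radius from an estimate of the available decrease.

> **Algorithm 2.** Trust-region step
>
> **Require:** three fresh batches of size $b$.
>
> 1. On the first batch, run entropic dual averaging over the distributions $p$ on $P_1$ that satisfy $2\sum_vp_vv\in W$. Let $\hat x$ be the resulting point $2\sum_vp_vv$.
> 2. Let $h$ be the average loss on the second batch, and set $\hat\delta=h(0)-h(\hat x)$.
> 3. Let $i$ be the largest index with $\hat\delta\ge48\tau_i$, or $i=1$ if there is none.
> 4. Set $x=(1-\gamma_i)\hat x$ and $x'=-\omega_ix/(1-\omega_i)$.
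> 5. Return $\mathtt{Test}(x,x',\omega_i,4)$, run on the third batch.

One step reaches any prescribed accuracy. To serve all accuracies with one learner, we repeat it on growing batches and keep part of the hedge for later stages.

> **Algorithm 3.** Monotone learner
>
> **Require:** hedges $Q_1,Q_2,\dots$ and a step procedure. Set $\bar w_0=0$.
>
> 1. In stage $j=1,2,\dots$, run the step procedure with $b=4^j$ to obtain $\hat w_j$.
> 2. Set $\bar w_j=\mathtt{Test}(\hat w_j,\bar w_{j-1},1/(2^j-1),4)$, run on $4^j$ fresh samples.
> 3. Let $J\ge0$ be the last stage that the available samples complete. Output $\bar w_J$ with probability $1-2^{-J}$. For each $j>J$, output a draw from $Q_j$ with probability $2^{-j}$.

**Theorem 1.** Under Assumption 1, for every $\epsilon\in(0,\frac12]$,
$$n_0(\epsilon)\le C\,\Gamma(\epsilon/3)/\epsilon^2.$$
Moreover, Algorithm 3 with $Q_j=Q$ and the step of Algorithm 2 is $0$-monotone. For all $D$, $n\ge1$, and $\epsilon\in(0,\frac12]$, it satisfies
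$$R_n(D)\le2\epsilon+C\sqrt{\frac{\Gamma(\epsilon)+\ln n}{n}}.$$

Thus a single learner, which is not told the target accuracy, loses only an additive $\ln n$ next to $\Gamma$.

### B. Lower bound

Every monotone learner needs a hedge of this kind. Consider a distribution under which $F$ is constant, and mix in a convex loss $\varphi$ with probability so small that it is almost never sampled. The learner behaves as before, but its curve now measures $\mathbb E\varphi(w_n)$. Hence the law of $w_n$ must decrease in the convex order.

In particular, under such a distribution the learner can rarely visit a cap of $W$ that its initial output rarely visited. A small bias in the data makes that cap optimal, and the learner then needs overwhelming evidence before entering it.

**Theorem 2.** In the general problem of Assumption 1, for every $W$ and every $\epsilon\in(0,\frac18]$,
$$n_0(\epsilon)\ge c\,\Gamma(4\epsilon)/\epsilon^2.$$

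Theorems 1 and 2 match up to absolute constants in the sample size and in the accuracy.

## V. Sub-sampling for Linear Prediction

Theorem 2 constrains the learner from the moment it has no data. We now allow a burn-in of $N$ samples and determine how much it helps. Assumption 2 holds throughout this section, and $1\le N\le d$.

### A. Randomized sub-sampling

The burn-in sample shows which directions make the test noisy.

**Lemma 2.** Let $a_1,\dots,a_m$ be sampled feature vectors and let $b\ge2$. With probability at least $1-1/b$, every $s$ orthogonal to all of them satisfies
$$\mathbb E\langle a,s\rangle^2\le\frac{16\ln(db)}{m}\|s\|^2.$$

Let $L=1+\lfloor\log_2N\rfloor$. Set $m_0=0$, $m_l=2^{l-1}$ for $1\le l\le L$, and $m_{L+1}=d$. By Gram–Schmidt, choose an orthonormal basis whose first $m$ vectors span a space containing $a_1,\dots,a_m$, for every $m\le N$.

For batch size $b$, define a hedge $Q$ by drawing the coordinates in this basis one at a time. Each is uniform among the integer multiples of $1/\sqrt{bd}$ that keep the partial vector in $W$.

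> **Algorithm 4.** Step with nested tests
>
> **Require:** $L+2$ fresh batches of size $b$.
>
> 1. Run projected SGD on one batch. Round each coordinate toward zero to a multiple of $1/\sqrt{bd}$, obtaining $x$.
> 2. Let $Q^l$ be $Q$ conditioned on agreeing with $x$ in the first $m_l$ coordinates. Write $Q^l=\omega_lQ^{l+1}+(1-\omega_l)\tilde Q^l$, and let $x'_l$ be the mean of $\tilde Q^l$. If $\omega_l=1$, take $x'_l=x$.
> 3. Set $v_0=4$, $v_l=64\ln(db)/m_l$ for $l\ge1$, and $x_{L+1}=x$.
> 4. For $l=L,\dots,0$, set $x_l=\mathtt{Test}(x_{l+1},x'_l,\omega_l,v_l)$ on a fresh batch.
> 5. Return $x_0$.

Later blocks of coordinates contain more alternatives, so their tests start from smaller weights. Their steps are orthogonal to more of the sampled features, so their paired differences are less noisy. These two effects cancel, except in the last block.

### B. Complexity analysis

**Theorem 3.** Use the first $N$ samples to form the basis, and run Algorithm 3 with the hedges above and the step of Algorithm 4. This learner is $N$-monotone, and for all $D$ and $n\ge1$,
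$$R_n(D)\le C\ln^3(2dn)\Big(\sqrt{\frac{d}{Nn}}+\frac dn\Big).$$

**Theorem 4.** For the hinge loss or the absolute loss, and every $\epsilon\le1/(64\sqrt N)$,
$$n_N(\epsilon)\ge10^{-6}\,\frac{d}{N\epsilon^2}.$$

For $\epsilon\le1/(64N)$ we have $d/\epsilon\le d/(N\epsilon^2)$, so the two theorems give $n_N(\epsilon)=\tilde\Theta(d/(N\epsilon^2))$. Up to logarithms, a burn-in of order $d$ is necessary and sufficient to recover the rate of SGD at small $\epsilon$. In infinite dimension no burn-in is enough.

**Corollary 1.** Consider the hinge loss or the absolute loss on the unit ball of $\ell_2$. For every $N\ge1$, every $N$-monotone learner satisfies
$$\sup_DR_n(D)\ge\frac1{64\sqrt N}\qquad\text{for all }n.$$

Running SGD on $N$ samples and ignoring all later data is $N$-monotone and attains $1/\sqrt N$. In the worst case, no $N$-monotone learner does better by more than a constant factor.

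## VI. Examples

We evaluate $\Gamma$ on three standard domains. The bounds without monotonicity are from [11], [13].

**Corollary 2.** For $\epsilon\le\frac18$, the sample complexities of the general problem are as follows.

| Domain $W$ | Without monotonicity | Monotone, $n_0(\epsilon)$ |
|---|---|---|
| $\ell_1$ ball in $\mathbb R^d$ | $O(\ln(2d)/\epsilon^2)$ | $\Theta(\ln(2d)/\epsilon^2)$ |
| Euclidean ball in $\mathbb R^d$ | $O(1/\epsilon^2)$ | $\Theta(d/\epsilon^2)$ |
| Trace-norm ball in $\mathbb R^{m\times m}$ | $O(\ln(2m)/\epsilon^2)$ | $\Theta(m/\epsilon^2)$ |

Mirror descent treats the $\ell_1$ ball and the trace-norm ball alike. Monotonicity separates them, because only the first is well approximated by a polytope with few vertices.

## VII. Conclusion

We determined the sample complexity of monotone stochastic convex optimization over every norm ball, and the effect of a burn-in for linear prediction. The upper bounds rest on a randomized version of the sub-sampled acceptance test. The lower bounds show that monotonicity can cost a factor of the dimension, and can rule out distribution-free learning altogether.

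The lower bounds use the requirement that outputs lie in $W$, and we make no claim about running time. Two questions remain: whether the additive $\ln n$ in Theorem 1 can be removed, and whether Theorem 4 is tight for general convex losses and for $\epsilon$ between $1/N$ and $1/\sqrt N$.

## Appendix A. Proofs

The lemmas stated here are proved in Appendix B.

### A. Proof for the stochastic trust-region method

**Lemma 3.** Fix the inputs of Algorithm 1, let $w$ be its output, and put $\mu=F(x')-F(x)$.

(a) For every $v$, $\ \mathbb EF(w)\le\omega F(x)+(1-\omega)F(x')$.

(b) If $\mathbb EY_1^2\le v$, then $\mathbb EF(w)\le F(x)+6\sqrt{v\kappa/b}+8\kappa/b$.

(c) If $v=4$ and $\tau=\sqrt{\kappa/b}$, then $\mathbb EF(w)\le F(x)+12\tau\,\mathbb I[\mu<12\tau]+2/\sqrt b$.

**Lemma 4.** The output $\hat w$ of Algorithm 2 satisfies $\mathbb EF(\hat w)\le\int F\,dQ$. For every $\epsilon\in(0,\frac12]$, it also satisfies
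$$\mathbb EF(\hat w)-F^*\le2\epsilon+C\sqrt{\Gamma(\epsilon)/b}.$$

**Lemma 5.** Suppose that the first $N$ samples determine the hedges $Q_j$. Suppose also that the step in stage $j$ uses $A4^j$ further samples and satisfies $\mathbb EF(\hat w_j)\le\mathbb E\int F\,dQ_j$. Then Algorithm 3 is $N$-monotone. With $n\ge N$ samples, its last completed stage $J$ obeys $4^J\ge(n-N)/(6(A+1))$, and if $J\ge1$ then
$$R_n\le\mathbb EF(\hat w_J)-F^*+C\sqrt{J/4^J}.$$

**Proof of Theorem 1.** Let $b=\lceil C\Gamma(\epsilon/3)/\epsilon^2\rceil$. Output a draw from $Q$ while $n<3b$. From then on, output the result of Algorithm 2 on the first $3b$ samples. The first claim of Lemma 4 makes this learner $0$-monotone. The second, applied with $\epsilon/3$, gives $R_{3b}\le\epsilon$ when $C$ is large enough.

For Algorithm 3, apply Lemma 5 with $N=0$ and $A=3$. It gives monotonicity and $n/24\le4^J$. If $J\ge1$, then $4^J\le n$, and the bound follows from Lemma 4 with $b=4^J$. If $J=0$, then $n\le24$, and it follows from $R_n\le2$. ∎

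### B. Proof for the lower bound

**Lemma 6.** Suppose the risk under $D_0$ is constant on $W$, and let $\varphi$ be the risk function of another admissible distribution. When run on $D_0$, every $N$-monotone learner satisfies
$$\mathbb E\varphi(w_n)\le\mathbb E\varphi(w_N)\qquad(n\ge N).$$

**Lemma 7.** For every probability measure $Q$ on $W$ and every $\gamma\in(0,\frac12]$, there is a $u$ with $\|u\|_*=1$ and
$$Q\{w:\langle u,w\rangle\ge1-\gamma\}\le C\,V(\gamma)^{-1/3}.$$

**Lemma 8.** Suppose each of $n$ samples contains an independent sign $y$ of mean $\beta$, and all other randomness is independent of the signs and has a law that does not depend on $\beta$. Let $\Pr_\beta$ be the law of the experiment.

(a) If $\beta\in(0,1]$ and $\Pr_\beta(E)\ge\frac12$, then $n\beta^2\ge\frac12\ln(1/\Pr_0(E))-\ln2$.

(b) Let the loss be $-\frac12y\langle u,w\rangle$ plus a constant, where $\|u\|_*=1$. A learner with excess risk at most $\epsilon\le\frac18$ for every $\beta\in[-1,1]$ needs $n\ge1/(96\epsilon^2)$.

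**Proof of Theorem 2.** Take a $0$-monotone learner with $\sup_DR_n\le\epsilon$, and fix $\gamma\in[4\epsilon,\frac12]$. Let $Q$ be the law of $w_0$, choose $u$ by Lemma 7, and let $q$ be the measure of its cap. Let $D_\beta$ produce the loss $-y\langle u,w\rangle$, where $y$ is a sign of mean $\beta$. Define
$$\varphi(w)=(\langle u,w\rangle-1+\gamma)_+,\qquad E=\{\langle u,w_n\rangle\ge1-\gamma/2\}.$$

The function $\varphi$ is an admissible loss, and the risk under $D_0$ is zero everywhere. By Lemma 6,
$$\tfrac\gamma2\Pr\nolimits_0(E)\le\mathbb E_0\varphi(w_n)\le\mathbb E\varphi(w_0)\le\gamma q.$$
Hence $\Pr_0(E)\le2CV(\gamma)^{-1/3}$.

Now take $\beta=4\epsilon/\gamma\le1$. The excess risk of $w$ under $D_\beta$ is $\beta(1-\langle u,w\rangle)$, which exceeds $2\epsilon$ outside $E$. Markov's inequality gives $\Pr_\beta(E)\ge\frac12$. By Lemma 8(a),
$$\frac{16\epsilon^2n}{\gamma^2}\ge\frac16\ln V(\gamma)-C.$$
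Thus $\gamma^2\ln V(\gamma)\le96\epsilon^2n+C$. Lemma 8(b) gives $1\le96\epsilon^2n$, which absorbs the constant. Taking the supremum over $\gamma$ finishes the proof. ∎

### C. Proof for linear prediction

**Proof of Theorem 3.** Consider one run of Algorithm 4, and condition on the burn-in sample and on $x$. Rounding toward zero keeps every partial vector in $W$, so $x$ is in the support of $Q$. Each coordinate has at most $K=2\sqrt{bd}+1$ possible values. Therefore
$$\omega_l\ge K^{-(m_{l+1}-m_l)}.$$

We claim that $x_l$ agrees with $x$ in the first $m_l$ coordinates and that $\mathbb EF(x_l)\le\int F\,dQ^l$. This holds for $l=L+1$, since $Q^{L+1}$ is the point mass at $x$. Suppose it holds for $l+1$. Both $x_{l+1}$ and $x'_l$ agree with $x$ in the first $m_l$ coordinates. Lemma 3(a) and Jensen's inequality give
$$\mathbb EF(x_l)\le\omega_l\int F\,dQ^{l+1}+(1-\omega_l)\int F\,d\tilde Q^l=\int F\,dQ^l.$$
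At $l=0$ this is the hypothesis of Lemma 5, with $A=L+2$. So the learner is $N$-monotone.

For accuracy, Lemma 1(a) and the rounding error give $\mathbb EF(x)-F^*\le2/\sqrt b$. With probability at least $1-L/b$, Lemma 2 holds for all of $m_1,\dots,m_L$. The step $x_{l+1}-x'_l$ has norm at most 2 and is orthogonal to $a_1,\dots,a_{m_l}$. On this event, the Lipschitz property therefore gives $\mathbb EY^2\le v_l$ in test $l$.

Put $\Lambda=\ln(2db)$. In test $l$ we have $\kappa_l\le1+(m_{l+1}-m_l)\ln K$. Since $m_1=1$, $m_{l+1}-m_l=m_l$ for $1\le l<L$, and $m_L>N/2$, it follows that
$$v_l\kappa_l\le C\Lambda^2\frac dN\quad(0\le l\le L),\qquad\sum_l\kappa_l\le Cd\Lambda.$$
Sum Lemma 3(b) over the tests and add $2L/b$ for the exceptional event:
$$\mathbb EF(x_0)-F^*\le CL\Lambda\sqrt{\frac d{Nb}}+\frac{Cd\Lambda}{b}.$$

If $n\le2d$, the theorem follows from $R_n\le2$. Otherwise $n-N\ge n/2$, and Lemma 5 gives $4^J\ge n/(12(L+3))$. If $J=0$, the theorem again follows from $R_n\le2$. If $J\ge1$, substitute $b=4^J\le n$ and use $L\le1+\log_2d$. ∎

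**Proof of Theorem 4.** For either loss, an example $(u/2,y)$ with $\|u\|=1$ and $y=\pm1$ has loss $-\frac12y\langle u,w\rangle$ plus a constant on $W$. If $d<200$ or $N>d/16$, then $d/N\le200$ and Lemma 8(b) suffices. Assume from now on that $d\ge200$ and $m:=16N\le d$.

Draw a uniformly random orthonormal frame $u_1,\dots,u_m$, and put $u=m^{-1/2}\sum_iu_i$. Given the frame, let $D_\beta$ produce $(u_i/2,y)$, with $i$ uniform and $y$ an independent sign of mean $\beta$. The excess risk of $w$ is
$$\frac{\beta}{2\sqrt m}\,(1-\langle u,w\rangle).\tag{2}$$
In particular, the risk under $D_0$ is constant.

Let $\varphi(w)=(|\langle u,w\rangle|-\frac12)_+$. Up to an additive constant, $\varphi$ is the absolute-loss risk of the uniform distribution on $(u,\pm\frac12)$. Likewise, $\varphi/2$ is the hinge risk of the uniform distribution on $(u,\pm1)$. So Lemma 6 applies to $\varphi$ for every fixed frame.

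All probabilities below include the draw of the frame. Fix $t\le N$, and let $I$ be the set of indices in the first $t$ samples from $D_0$. The vector $m^{-1/2}\sum_{i\in I}u_i$ has norm at most $\sqrt{N/m}=\frac14$. Given those samples and their indices, the remaining part of $u$ is uniform on a sphere of radius at most 1, in a subspace of dimension at least $d-N$. It is also conditionally independent of $w_t$. Since $\varphi\le\frac12$, Lemma 1(c) gives
$$\mathbb E_0\varphi(w_t)\le\tfrac12\Pr\nolimits_0\big[|\langle u,w_t\rangle|>\tfrac12\big]\le e^{-(d-N)/32}\le e^{-d/35}.$$
By Lemma 6, the same bound holds for every $t>N$. Thus, for every $n$, the event $E=\{\langle u,w_n\rangle\ge\frac34\}$ has
$$\Pr\nolimits_0(E)\le4e^{-d/35}.$$

Suppose $\sup_DR_n\le\epsilon$, and take $\beta=64\epsilon\sqrt N\le1$. Then (2) equals $8\epsilon(1-\langle u,w\rangle)$, so Markov's inequality gives $\Pr_\beta(E)\ge\frac12$. By Lemma 8(a),
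$$4096\,N\epsilon^2n\ge\frac d{70}-\ln4\ge\frac d{140}.$$
This proves the theorem. ∎

**Proof of Corollary 1.** Restrict the features to $\mathbb R^d\subset\ell_2$ and project the learner's output onto $\mathbb R^d$. This changes neither the losses nor $F^*$, so it gives an $N$-monotone learner in dimension $d$. If $\sup_DR_n\le\epsilon:=1/(64\sqrt N)$ held for some $n$, Theorem 4 would give $n\ge10^{-6}d/(N\epsilon^2)$ for every $d\ge N$. This is impossible. ∎

### D. Proof for the examples

**Proof of Corollary 2.** By Theorems 1 and 2, it suffices to determine $\Gamma$ up to constants.

For the $\ell_1$ ball, $d+1\le V(\gamma)\le2d$. Hence $\Gamma=\Theta(\ln(2d))$.

For the Euclidean ball, a $\gamma$-net of the sphere gives $V(\gamma)\le(3/\gamma)^d$. Conversely, if $\operatorname{conv}P\supset W/2$, the caps $\{\theta:\langle\theta,v\rangle\ge\frac12\}$ with $v\in P$ cover the sphere. Lemma 1(c) gives $V(\frac12)\ge e^{d/8}$. Hence $\Gamma=\Theta(d)$.

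For the trace-norm ball, the extreme points are $ab^\top$ with $a,b$ unit vectors. Taking both from a $(\gamma/2)$-net gives $V(\gamma)\le(6/\gamma)^{2m}$.

For the converse, let $\theta$ be uniform on the sphere of $\mathbb R^m$, so that $\theta\theta^\top$ has dual norm 1. The function $w\mapsto\mathbb E\exp(\frac m4\theta^\top w\theta)$ is convex, so its maximum on $W$ is attained at some $ab^\top$. Using $st\le(s^2+t^2)/2$ and Cauchy–Schwarz, this maximum is at most $\mathbb E\exp(\frac m4\theta_1^2)$. The even moments of $\theta_1$ are at most those of $\mathcal N(0,1/m)$, so the last expectation is at most $\sqrt2$. Thus
$$\Pr[\theta^\top w\theta\ge\tfrac12]\le\sqrt2\,e^{-m/8}\qquad(w\in W).$$
The covering argument gives $V(\frac12)\ge\max\{2,e^{m/8}/\sqrt2\}$. Hence $\Gamma=\Theta(m)$. ∎

## Appendix B. Proofs of Lemmas

### A. Lemmas for the method

**Proof of Lemma 3.** Since $|\eta Y_t|\le\frac12$, every $p_t$ lies in $(0,1]$. The sample $z_t$ is independent of $p_{t-1}$, so
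$$\mathbb Ep_t-\mathbb Ep_{t-1}=\eta\mu\,\mathbb E[p_{t-1}(1-p_{t-1})].$$
Hence $\mu(\mathbb Ep_b-\omega)\ge0$. As $\mathbb EF(w)=F(x')-\mu\,\mathbb Ep_b$, part (a) follows.

For the other parts, let $Z_t=(1-p_t)/p_t$, and abbreviate $r=\eta Y_t$ and $p=p_{t-1}$. Then
$$Z_t=Z_{t-1}\frac{1-pr}{1+(1-p)r}=Z_{t-1}\Big(1-r+\frac{(1-p)r^2}{1+(1-p)r}\Big)\le Z_{t-1}(1-r+2r^2).$$
Suppose $\mathbb EY_1^2\le v$, and put $\vartheta=2\eta v+\kappa/(b\eta)$. Since $Z_0\le e^\kappa$,
$$\mathbb E(1-p_b)\le\mathbb EZ_b\le e^\kappa(1-\eta\mu+2\eta^2v)^b\le e^{-b\eta(\mu-\vartheta)}.$$

Now $\mathbb EF(w)-F(x)=\mu\,\mathbb E(1-p_b)$. If $\mu<2\vartheta$, this is at most $2\vartheta$. If $\mu\ge2\vartheta$, it is at most $\mu e^{-b\eta\mu/2}\le1/(b\eta)$.

The choice of $\eta$ gives $1/(b\eta)\le\vartheta\le3\sqrt{v\kappa/b}+4\kappa/b$, which proves (b).

For (c), the bound $\mathbb EY_1^2\le4$ always holds. If $\tau\le\frac12$, then $\eta=\tau/2$, $\vartheta=6\tau$, and $1/(b\eta)\le2/\sqrt b$. If $\tau>\frac12$, then $\mu\le2<12\tau$ and the claim is immediate. ∎

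**Proof of Lemma 4.** The numbers $\tau_j$ increase to infinity, so the index $i$ is well defined. Condition on the first two batches. Since $x\in(1-\gamma_i)W$, it is the mean of a distribution $\rho$ on $P_i$. Every point of $P_i$ has $Q$-mass at least $\omega_i$, so
$$Q=\omega_i\rho+(1-\omega_i)\rho'$$
for a distribution $\rho'$ on $W$. Since $Q$ has mean zero, $\rho'$ has mean $x'$. Lemma 3(a) and Jensen's inequality give the first claim.

For the second claim, put
$$B=\sqrt{\frac{\Gamma(\epsilon)+1}{b}},\qquad\delta=F(0)-F(\hat x),\qquad\xi=|\hat\delta-\delta|.$$
Then $|\delta|\le1$ and $\mathbb E\xi\le1/\sqrt b\le B$. Also $\gamma_j\tau_j\le B$ whenever $\gamma_j\ge\epsilon$, because $4^{-j}(1+(j+1)\ln2)\le1$. We bound three errors.

*The error of $\hat x$.* The map $p\mapsto2\sum_vp_vv$ sends the convex set in step 1 onto $W$. Extend each loss to a convex 1-Lipschitz function on $\mathbb R^d$. Its composition with this map has subgradients bounded by 2 in $\ell_\infty$. By Lemma 1(a),
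$$\mathbb EF(\hat x)-F^*\le4\sqrt{\ln V(1/2)/b}\le8B.$$

*The error from the radius.* Convexity gives $F(x)\le F(\hat x)+\gamma_i\delta$. If $\gamma_{i+1}<\epsilon$, then $\gamma_i\delta<2\epsilon$. Otherwise, the choice of $i$ gives $\hat\delta<48\tau_{i+1}$, and so $\gamma_i\delta\le96\gamma_{i+1}\tau_{i+1}+\xi$. In both cases,
$$F(x)-F(\hat x)\le2\epsilon+96B+\xi.$$

*The error of the test.* Let $\mu=F(x')-F(x)$. Since $0=\omega_ix+(1-\omega_i)x'$, convexity gives
$$(1-\gamma_i)\delta\le F(0)-F(x)\le(1-\omega_i)\mu.$$
Hence $\mu<12\tau_i$ implies $\delta<24\tau_i$. If $i\ge2$, then $\hat\delta\ge48\tau_i$, so this event also implies $\xi>24\tau_i$. Therefore
$$12\tau_i\,\mathbb I[\mu<12\tau_i]\le12\tau_1+\xi/2\le24B+\xi/2.$$

Adding the three errors and using Lemma 3(c) gives $\mathbb EF(\hat w)-F^*\le2\epsilon+132B$. Finally, $\Gamma(\epsilon)+1\le7\Gamma(\epsilon)$. ∎

**Proof of Lemma 5.** From $N$ samples on, the curve changes only when a stage is completed. After stage $J$, the expected risk is
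$$r_J=(1-2^{-J})\,\mathbb EF(\bar w_J)+\sum_{j>J}2^{-j}\,\mathbb E\!\int F\,dQ_j.$$
For $J\ge1$, apply Lemma 3(a) with $\omega=1/(2^J-1)$ and multiply by $1-2^{-J}$:
$$(1-2^{-J})\,\mathbb EF(\bar w_J)\le2^{-J}\,\mathbb EF(\hat w_J)+(1-2^{-(J-1)})\,\mathbb EF(\bar w_{J-1}).$$
The hypothesis on $\hat w_J$ now gives $r_J\le r_{J-1}$.

Lemma 3(c), with $b=4^J$ and $\kappa\le1+J\ln2$, gives $\mathbb EF(\bar w_J)\le\mathbb EF(\hat w_J)+C\sqrt{J/4^J}$. The unused hedges add at most $2\cdot2^{-J}$ to the excess risk. Finally, stage $J+1$ is incomplete, so
$$n-N<(A+1)\sum_{j=1}^{J+1}4^j<6(A+1)4^J.\qquad∎$$

### B. Lemmas for the lower bound

**Proof of Lemma 6.** Let $G$ be the distribution with risk $\varphi$, and put $D^{(t)}=(1-t)D_0+tG$ for $t\in(0,1)$. Its risk is a constant plus $t\varphi$. Monotonicity on $D^{(t)}$, after division by $t$, gives
$$\mathbb E_{D^{(t)}}\varphi(w_n)\le\mathbb E_{D^{(t)}}\varphi(w_N).$$
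The laws of $n$ samples from $D^{(t)}$ and from $D_0$ are within $nt$ in total variation, and $\varphi$ is bounded. Let $t\to0$. ∎

**Proof of Lemma 7.** Let $p$ be the infimum of the cap measure over all $u$ with $\|u\|_*=1$. The claim is immediate if $p=0$, so assume $p>0$.

Put $S=\int ww^\top dQ$. Since $1-\gamma\ge\frac12$, we have $u^\top Su\ge\frac p4\|u\|_*^2$ for every $u$. In particular, $S$ is invertible. For $w\in W$, take $u=S^{-1}w$ to obtain
$$w^\top S^{-1}w\le\|u\|_*\le\sqrt{4/p}\,\sqrt{w^\top S^{-1}w}.$$
Thus $w^\top S^{-1}w\le4/p$ on $W$. Integrating against $Q$ gives $d\le4/p$.

By Lemma 1(b), some set $P\subset W$ of at most $C(d/p)\ln(2/p)\le C'/p^3$ points meets all the caps. Its convex hull contains $(1-\gamma)W$, so $V(\gamma)\le C'/p^3$. Any $u$ whose cap has measure at most $2p$ proves the lemma. ∎

**Proof of Lemma 8.** The Kullback–Leibler divergence of a sign of mean $\beta$ from a fair sign is at most $\ln(1+\beta^2)\le\beta^2$. The chain rule and data processing give
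$$n\beta^2\ge\Pr\nolimits_\beta(E)\ln\frac1{\Pr_0(E)}-\ln2,$$
which proves (a).

For (b), compare the means $\pm\beta$ with $\beta=4\epsilon\le\frac12$. At every $w$, the two excess risks are nonnegative and sum to $\beta$. If $T$ is the total variation distance between the two experiments, then $2\epsilon\ge\beta(1-T)$, so $T\ge\frac12$. The divergence per sample is $\beta\ln\frac{1+\beta}{1-\beta}\le3\beta^2$. Pinsker's inequality gives $\frac14\le\frac32n\beta^2$, that is, $n\ge1/(96\epsilon^2)$. ∎

### C. Lemma of sub-sampling

**Proof of Lemma 2.** Put $\lambda=16\ln(db)/m$ and $\Sigma=\mathbb Eaa^\top$. The claim is immediate if $\lambda\ge1$. Otherwise, define
$$X_i=(\Sigma+\lambda I)^{-1/2}(a_ia_i^\top+\lambda I)(\Sigma+\lambda I)^{-1/2}.$$
These matrices have mean $I$ and satisfy $0\preceq X_i\preceq(2/\lambda)I$. By Lemma 1(d), with probability at least $1-de^{-m\lambda/16}=1-1/b$,
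$$\frac1m\sum_{i=1}^ma_ia_i^\top+\lambda I\succeq\frac12(\Sigma+\lambda I).$$
Evaluating both sides at a vector $s$ orthogonal to every $a_i$ gives $s^\top\Sigma s\le\lambda\|s\|^2$. ∎
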